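# When Actor Critic Methods Reduce Variance: a Sharp Threshold at Dimension 2 log T

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actor Critic (AC) methods are usually justified by Pythagoras theorem: the critic is a conditional expectation, so it should lower the variance. This holds for one time step but fails for the gradient estimator of a trajectory of length $T$. We prove that high dimension restores it. For a Gaussian policy whose Fisher matrices have effective rank at least $d$ and comparable traces, the all-action AC estimator satisfies Pythagoras theorem up to a relative error of about $\sqrt{2\log T/d}$, in every environment and for every reward and baseline. We determine the worst-case variance ratio between REINFORCE and AC as $d$ and $T$ grow. It is about $d/\log T$ in high dimension, and it crosses 1 at $d=(2+o(1))\log T$. Under moment conditions, the same sharp threshold governs the usual Advantage Actor Critic with general policies.

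**keywords**: Actor critic method, Variance reduction, Control variate, Effective rank.

## 1 Introduction

AC methods are the standard policy gradient algorithms of deep reinforcement learning (Mnih et al., 2016; Schulman et al., 2016). They descend from REINFORCE (Williams, 1992) by replacing each sampled return with its conditional expectation (Sutton et al., 1999). Benhamou (2019) explains their success by viewing the critic both as a control variate with coefficient 1 and as an $L^2$ projection. However, each term of the estimator is projected on a different $\sigma$-algebra, so the sum is not a projection. We will see that both variance orderings in his Proposition 4.4 fail for the sum.

In this paper, we determine when a critic is guaranteed to reduce the variance of the whole estimator, and by how much. The answer depends on the ratio $\log T/d$, where $d$ is an effective rank of the Fisher matrix of the policy. We first treat Gaussian policies and arbitrary rewards, with matching upper and lower bounds. We then show that the logarithm disappears for terminal rewards. Finally, we treat sampled actions, general policies and inexact critics.

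## 2 Related Work

Greensmith et al. (2004) analyse baselines and critics as control variates, and show that the true value function need not be the best choice. Keane and Gao (2022) compute the best history-dependent baseline, including the covariances between time steps. For binary decisions with shared parameters, Zhao et al. (2026) show that an exact value function may remove none of the variance of REINFORCE.

A second line of work gives positive results. Cheng et al. (2019) and Pan et al. (2026) prove the optimality of trajectory-wise control variates for the term attached to one decision. Huang and Jiang (2020) treat the whole sum, but their optimal estimator also needs the gradient of $Q$ in the policy parameters. Ciosek and Whiteson (2018) study the all-action estimator and compare it with the sampled-action estimator that uses the same critic.

It is known in simulation that conditioning the terms of a sum separately can increase its variance. Glasserman (1993), and Liu et al. (2020) for off-policy evaluation, exclude this through positive correlation assumptions that involve the quantity being estimated. Our main result has an assumption on the policy only. To our knowledge, the threshold and the worst-case ratio are new.

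The proofs borrow three classical ideas: Burkholder's (1984) method of special functions, the quadratic recursions of mean-variance hedging (Schweizer, 1995), and the argument behind Opial's (1960) inequality.

## 3 Background

We consider a Markov decision process (MDP) with states $s_t$, actions $a_t\sim\pi_\theta(\cdot\mid s_t)$ and rewards $r_t$, for $t=1,\dots,T$. Discount factors are absorbed in the rewards. Let $\mathcal F_t$ be the history up to $s_t$, let $\mathcal G_t$ also contain $a_t$, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. We set

$$R_t=\sum_{u\ge t}r_u,\quad V_t=\mathbb E_tR_t,\quad Q_t=\mathbb E[R_t\mid\mathcal G_t],\quad A_t=Q_t-V_t,$$

$$\delta_t=r_t+V_{t+1}-V_t,\qquad e_t=\delta_t-A_t,\qquad V_{T+1}=0.$$

The score $\psi_t=\nabla_\theta\log\pi_\theta(a_t\mid s_t)$ satisfies $\mathbb E_t\psi_t=0$, and we write $S_t=\psi_1+\dots+\psi_t$. A baseline is any $\mathcal F_t$-measurable scalar $b_t$, and $\beta_t=V_t-b_t$. Rewards, baselines and scores are assumed to have finite fourth moments. For a random vector, $\|U\|^2=\mathbb E|U|^2$ and $\operatorname{Var}U=\|U-\mathbb EU\|^2$.

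The following estimators all have the policy gradient as their mean:

- $G=\sum_t\psi_t(R_t-b_t)$ (REINFORCE);
- $G_Q=\sum_t\psi_t(Q_t-b_t)$ (Q-AC if $b=0$, A-AC if $b=V$);
- $G_{TD}=\sum_t\psi_t\delta_t$ (TD-AC);
- $X=\sum_th_t$, where $h_t=\mathbb E_t[\psi_tA_t]$ (all-action AC).

Most of our examples use the *isotropic policy* $a_t\sim\mathcal N(\theta,dI_d)$ at $\theta=0$. Its scores $\psi_t=a_t/d$ are independent with law $\mathcal N(0,I_d/d)$. In all examples the state records the history, and $\xi$ is an independent uniform sign.

## 4 Variance Reduction

We first check that the one-step argument does not extend to trajectories.

**Proposition 4.1** Failure of the usual orderings - *Take the isotropic policy in any dimension $d$.*

1. *For $T=2$, and for both $b=0$ and $b=V$, the ratio $\operatorname{Var}G/\operatorname{Var}G_Q$ can be arbitrarily small.*
2. *For $T\ge2$, the variance of A-AC can be $1+\frac{T-1}{d+1}$ times that of TD-AC.*

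*Proof.* See Appendix 7.1.

### 4.1 The critic as a control variate

Since $R_t-V_t=\sum_{u\ge t}\delta_u$, we have

$$G=X+N,\qquad N=\sum_tn_t,\qquad n_t=S_t\delta_t+\psi_t\beta_t-h_t,\qquad \mathbb E_tn_t=0.\tag{1}$$

Thus $N$ is a control variate. The variance of $G-\alpha N$ is smallest at

$$\alpha^*=1+\mathbb E\langle X,N\rangle/\|N\|^2.$$

AC uses $\alpha=1$. This is at least as good as REINFORCE exactly when $\alpha^*\ge1/2$, and Pythagoras theorem holds exactly when $\alpha^*=1$.

Consider a Gaussian policy whose mean is any differentiable function of $\theta$, and whose covariance may depend on the state but not on $\theta$. Given $\mathcal F_t$, its score has law $\mathcal N(0,F_t)$, where $F_t$ is the Fisher matrix at $s_t$. With $\sigma_t^2=\operatorname{tr}F_t$, we assume that almost surely

$$F_t\preceq\frac{\sigma_t^2}{d}I,\qquad \sigma_t^2\ge1,\qquad\sum_t\sigma_t^2\le K.\tag{G}$$

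The first condition says that $F_t$ has effective rank at least $d$. After rescaling $\theta$, the other two hold with $K=T\sup\sigma_t^2/\inf\sigma_t^2$. Define

$$\varphi(\mu)=\frac{\mu-1-\log\mu}{(\mu-1)^2}=\int_0^1\frac{v\,dv}{1+(\mu-1)v}.$$

This is a decreasing bijection of $(0,\infty)$, with $\varphi(1)=1/2$. Our main result is the following.

**Proposition 4.2** Approximate Pythagoras theorem - *There are absolute constants $C_0,d_0$ with the following property. Assume (G) with $d\ge d_0$, and set*

$$\tau=\Big(1+\frac{C_0}{\sqrt d}\Big)\frac{1+\log(1+2K)}{d}.$$

*Then for every MDP, every reward and every baseline:*

1. $|\operatorname{Var}G-\operatorname{Var}X-\operatorname{Var}N|\le\sqrt{2\tau}\,\operatorname{Var}N$, *that is,* $|\alpha^*-1|\le\sqrt{\tau/2}$;
2. $\|X\|^2\le\tau\|N\|^2$;
3. $\operatorname{Var}G\ge\varphi^{-1}(\tau)\operatorname{Var}X$.

*Proof.* See Appendix 7.2.

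The intuition is as follows. An advantage of size 1 at time $t$ moves $X$ by at most $1/\sqrt d$, while it adds noise of size $|S_t|\approx\sqrt t$ to $N$. The squared ratios $1/(dt)$ sum to about $\log T/d$. The difficulty is that rewards may be concentrated on the rare trajectories where $S_t$ is small.

All three bounds are asymptotically exact. For the isotropic policy we have $K=T$, so $\tau\sim\tau_0:=\log T/d$ as $\min(d,T)\to\infty$.

**Proposition 4.3** Optimality - *Let $\min(d,T)\to\infty$ at any relative rate. Each of the following holds for some MDPs with the isotropic policy, $b=V=0$ and $N\ne0$:*

1. $\alpha^*\le1-(1-o(1))\sqrt{\tau_0/2}$;
2. $\|X\|^2\ge(1-o(1))\tau_0\|N\|^2$;
3. $\varphi(\operatorname{Var}G/\operatorname{Var}X)\ge(1-o(1))\tau_0$.

*Proof.* See Appendix 7.3.

**Remark 4.1** The worst-case value of $\operatorname{Var}G/\operatorname{Var}X$ is therefore $\varphi^{-1}\big((1+o(1))\log T/d\big)$.

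- If $d\gg\log T$, it is $(1+o(1))\,d/\log T$. On every problem, REINFORCE with its best baseline needs at least this many times more trajectories to match the mean squared error of $X$.
- It crosses 1 at $d=(2+o(1))\log T$.
- If $d\ll\log T$, it is $T^{-(1+o(1))/d}$. An exact critic can then increase the variance by a power of the horizon.

The logarithm is absent when the reward comes at the end and the baseline is fixed at the start.

**Proposition 4.4** Terminal rewards - *Assume (G) and $\sigma_t\le\bar\sigma$. Suppose that $r_t=0$ for $t<T$ and that $b_t=b(s_1)$ for all $t$. There is an absolute constant $C$ such that, if $d\ge C\bar\sigma^2$, then for every $T$,*

$$\operatorname{Var}G\ge\frac{d}{C\bar\sigma^2}\operatorname{Var}X.$$

*Proof.* See Appendix 7.4.

### 4.2 Sampled actions and general policies

By Proposition 4.1, no such bound for $G_Q$ can hold for all rewards. A fourth moment condition is enough to repair this, and it also lets us drop the Gaussian assumption. We assume for all $t$ that

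$$\begin{gathered}\mathbb E[\psi_t\psi_t^\top\mid\mathcal G_{t-1}]\preceq I/d,\qquad\mathbb E|\psi_t|^4\le M,\qquad\mathbb E(1-|\psi_t|^2)_+^2\le M/d,\\ \mathbb EU^4\le M(\mathbb EU^2)^2\quad\text{for }U\in\{A_t,e_t,\beta_t\}.\end{gathered}\tag{M}$$

Here $\mathcal G_0$ is trivial. The first condition averages over $s_t$, so $d$ can be large even with two actions. The third is automatic if $|\psi_t|\ge1$.

**Proposition 4.5** Threshold for A-AC and Q-AC - *Fix $\zeta\in(0,1)$.*

1. *For each $M$ there are $c,C,d_1>0$ such that (M) and $d\ge\max(d_1,(2+\zeta)\log T)$ imply $\operatorname{Var}G_Q\le(1+C/d)\operatorname{Var}G$. If $b=V$, they imply*
$$\operatorname{Var}G-\operatorname{Var}G_Q\ge c\sum_t(t-1)\,\mathbb E\delta_t^2\ \ge 0.$$
2. *There are $M,c,d_1>0$ such that, for all integers $d_1\le d\le(2-\zeta)\log T$, some MDP with a two-action softmax policy satisfies (M), has $b=V=0$, and has $\operatorname{Var}G_Q\ge(1+c)\operatorname{Var}G$ with $\operatorname{Var}G_Q>0$.*

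*Proof.* See Appendix 7.5.

## 5 Towards learned critics

Let $\hat V$ and $\hat A$ be critics fixed before the trajectory is drawn, with finite fourth moments and $\mathbb E_t\hat A_t=0$. The trajectory-wise estimator of Cheng et al. (2019) and Pan et al. (2026), summed over time, is

$$\hat G=G-\hat N,\qquad\hat N=\sum_t\hat n_t,\qquad \hat n_t=S_t\hat A_t+\psi_t(\hat V_t-b_t)-\mathbb E_t[\psi_t\hat A_t].$$

It is unbiased for any critics. We measure their relative error by

$$\mathcal E^2=\sum_t\|n_t-\hat n_t\|^2\Big/\sum_t\|n_t\|^2.$$

**Proposition 5.1** Inexact critics - *Assume (G), $d\ge d_0$, $\tau<1$ and $N\neq0$. Then*

$$\frac{\mathcal E-\sqrt\tau}{1+\sqrt\tau}\le\sqrt{\frac{\operatorname{Var}\hat G}{\operatorname{Var}G}}\le\frac{\mathcal E+\sqrt\tau}{1-\sqrt\tau}.$$

*For exact critics, $\operatorname{Var}\hat G\le\operatorname{Var}G$ whenever $\tau\le1/2$. The constant $1/2$ cannot be increased.*

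*Proof.* See Appendix 7.6.

When $d\gg\log K$, the fraction of the variance left by a critic with bounded $\mathcal E$ is therefore $\mathcal E^2+o(1)$.

## 6 Conclusion

The projection argument for AC methods becomes valid for whole trajectories when the effective dimension is large compared with $\log T$. The critic is guaranteed to help above dimension $2\log T$, and it can hurt below. This threshold is asymptotic, and we have not optimized $C_0$ or $d_0$. The exact worst case for a small fixed $d$ remains open.

## 7 Appendix

Throughout, $\epsilon=d^{-1/2}$ and $\|\cdot\|_q$ is the $L^q$ norm. We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $P$ of degree at most 2 in a Gaussian vector satisfies $\|P\|_q\le(q-1)\|P\|_2$ for $q\ge2$.

### 7.1 Proof of proposition 4.1

For item 1, take $r_1=0$ and $r_2=\mathbf 1\{|S_2|\le\eta\}$, and let $\eta\to0$. Put $P=\mathbb Er_2\asymp\eta^d$. Since $\psi_2$ has a bounded density, $V_1$ and $Q_1=V_2$ are uniformly $O(P)$. For either baseline, we thus have in $L^2$

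$$G=S_2r_2+O(P),\qquad G_Q=\psi_2r_2+O(P).$$

Hence $\|G\|=o(\sqrt P)$, which also bounds the common mean. Now $\psi_2=S_2/2+(\psi_2-\psi_1)/2$, and the two terms are independent. So $\|\psi_2r_2\|^2\ge P/2$, which proves the claim.

For item 2, take $r_1=\xi$, drawn after $a_1$, and $r_t=-\frac d{T-1}\xi\langle\psi_1,\psi_t\rangle$ for $t\ge2$. Then $V=0$ and $A_1=0$. With $\Sigma=\frac d{T-1}\sum_{t\ge2}\psi_t\psi_t^\top$,

$$G_Q=-\xi\Sigma\psi_1,\qquad G_{TD}=\xi(I-\Sigma)\psi_1.$$

Both are centred. The result follows from $\mathbb E\Sigma=I$ and $\mathbb E(I-\Sigma)^2=\frac{d+1}{T-1}I$. ∎

### 7.2 Proof of proposition 4.2

For $w\ge0$ with $\lambda w<1$, let

$$I(\lambda,w)=\int_0^w\frac{v\,dv}{1-\lambda v}.$$

We prove the following claim. If $\lambda\le1$, $\lambda\bar w<1$ and $I(\lambda,\bar w)\ge\tau$, then

$$\bar w\|N\|^2\pm2\mathbb E\langle X,N\rangle+\lambda\|X\|^2\ge0,\tag{2}$$

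and the same holds with $\operatorname{Var}X$ in place of $\|X\|^2$.

The claim implies the proposition:

- For item 1, take $\lambda=0$ and $\bar w=\sqrt{2\tau}$.
- For item 2, fix $\tau'>\tau$ and take $\lambda=-\bar w/\tau'$. Then $I(\lambda,\bar w)\to\tau'$ as $\bar w\to\infty$, so (2) applies for large $\bar w$. Averaging the two signs gives $\|X\|^2\le\tau'\|N\|^2$.
- For item 3, take $\bar w=1$ and $\lambda=1-\mu$ with $\mu=\varphi^{-1}(\tau)$. Then $I(\lambda,1)=\tau$, and the variance form of (2) reads $\operatorname{Var}G\ge\mu\operatorname{Var}X$.

To prove the claim we build a submartingale. Until the last paragraph of this proof, $t$ is fixed and all expectations and norms are conditional on $\mathcal F_t$. We drop the index $t$. The constants $C,C_1$ are absolute and do not depend on $C_0$.

**Step 1: Gaussian estimates.** Put

$$x=S_{t-1},\quad y=|x|^2,\quad Z=|x+\psi|^2,\quad z=\mathbb EZ=y+\sigma^2,\quad k=\sigma^2/z\in(0,1].$$

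Choose a unit vector $\hat x$ with $x=|x|\hat x$, and let $\chi=|\langle\hat x,\psi\rangle|/|\psi|$. Define

$$W=\frac{\max(1,\sigma^2/|\psi|^2)}{1-\chi}\ge1,\qquad U=\frac{|Z-z|}{\min(Z,z)}.$$

For all real $q_1,q_2$,

$$|q_1x+q_2\psi|^2\ge(1-\chi)(q_1^2y+q_2^2|\psi|^2)\ge(q_1^2y+q_2^2\sigma^2)/W.\tag{3}$$

We show that for $d\ge130$,

$$\|W-1\|_{16}\le C\epsilon,\qquad\|U\|_8\le C\epsilon\sqrt k.\tag{4}$$

Let $\psi^\perp$ be the component of $\psi$ orthogonal to $\hat x$. Its covariance has eigenvalues at most $\sigma^2/d$ and trace at least $(d-1)\sigma^2/d$. By concavity of the logarithm,

$$\mathbb Ee^{-q|\psi^\perp|^2}\le(1+2q\sigma^2/d)^{-(d-1)/2}\qquad(q\ge0).$$

Integrating against $q^{31}dq$ gives

$$\mathbb E(\sigma^2/|\psi^\perp|^2)^{32}\le\prod_{i=1}^{32}\frac d{d-1-2i}\le2^{32}.$$

Since $1/(1-\chi)\le2|\psi|^2/|\psi^\perp|^2$, we have

$$W-1\le2\,\frac{\big|\sigma^2-|\psi|^2\big|+|\langle\hat x,\psi\rangle|\,|\psi|}{|\psi^\perp|^2}.$$

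Here $\operatorname{Var}|\psi|^2=2\operatorname{tr}F^2\le2\epsilon^2\sigma^4$ and $\|\langle\hat x,\psi\rangle\|_2\le\epsilon\sigma$. So the numerator has $L^{32}$ norm at most $C\epsilon\sigma^2$, which proves the first bound in (4).

By (3), $z/Z\le W$, so $U\le W|Z-z|/z$. Also $\operatorname{Var}Z=4x^\top Fx+2\operatorname{tr}F^2\le4\epsilon^2kz^2$. This proves the second bound.

**Step 2: a clock.** Let $L=1+\log(1+2K)$ and $K_t=K-\sum_{u<t}\sigma_u^2$. Note that $K_{t+1}$ is $\mathcal F_t$-measurable. Define

$$\ell_t=L-\log\Big(1+\frac{K_t}{|S_{t-1}|^2+1/2}\Big)\in[1,L].$$

Then $\ell_{t+1}=f(Z)$, where $f(q)=L+\log(q+\frac12)-\log(q+\frac12+K_{t+1})$. Put $\ell^*=f(z)$ and $\Delta=\ell_{t+1}-\ell^*$.

We have $z+K_{t+1}=y+K_t$. Using $\log(q_1/q_2)\ge2(q_1-q_2)/(q_1+q_2)$ for $q_1\ge q_2>0$, and then $\sigma^2\ge1$,

$$\ell^*-\ell_t=\log\frac{z+1/2}{y+1/2}\ge\frac{2\sigma^2}{2y+\sigma^2+1}\ge k.\tag{5}$$

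Since $0\le f'(q)\le1/q$ and $|f''(q)|\le1/q^2$, we also have

$$|\Delta|\le\log(1+U),\qquad|\mathbb E\Delta|\le\mathbb EU^2/2.\tag{6}$$

**Step 3: a weight.** Let $\rho=\tau/L=(1+C_0\epsilon)/d$. We take $d_0$ large enough that $\rho\le1/2$. For $\ell\in[1,L]$, define $w(\ell)\in(0,\bar w]$ and $p(\ell)$ by

$$I(\lambda,w(\ell))=\rho\ell,\qquad p=\frac{w}{1-\lambda w}.$$

Then $1+\lambda p=1/(1-\lambda w)>0$, and differentiation gives

$$\frac{w'}w=\frac{\rho(1-\lambda w)}{w^2},\qquad\frac{p'}p=\frac\rho{w^2},\qquad\frac{pp'}{(1+\lambda p)^2}=\rho.\tag{7}$$

The integrand of $I$ is increasing, so $\rho\le\rho\ell\le w^2/(1-\lambda w)$. Thus $0<w'/w\le1$. If $w\le1/2$, then $1-\lambda w\ge1/2$, so $p'/p\le2$. If $w>1/2$, then $p'/p\le4\rho\le2$. Finally, $(\log p')'=p'/p-2w'/w$. Hence both $\log p$ and $\log p'$ are 2-Lipschitz.

Write $p_+=p(\ell_{t+1})$, $p^*=p(\ell^*)$ and $\dot p=p'(\ell^*)\le2p^*$. By (6) and Taylor's formula,

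$$\frac{p^*}{p_+}\le(1+U)^2,\qquad|p_+-p^*|\le\dot p\,U(1+U)^2,\qquad|p_+-p^*-\dot p\Delta|\le\dot p\,U^2(1+U)^2.$$

Together with (4) and (6), this yields

$$\mathbb Ep_+\ge p^*-C\epsilon^2k\dot p,\qquad\mathbb E\frac{(p_+-p^*)^2}{p_+}\le C\epsilon^2k\dot p.\tag{8}$$

**Step 4: $h$ is controlled by $n$.** We have $n+h=\delta x+(\delta+\beta)\psi$. By (3) and convexity,

$$|n+h|^2\ge\frac zW\big((1-k)\delta^2+k(\delta+\beta)^2\big)\ge\frac zW(\delta+k\beta)^2.$$

Also $h=\mathbb E[\psi(\delta+k\beta)]$. For a unit vector $v$ in the direction of $h$, it follows that

$$|h|\le\mathbb E\Big[|\langle v,\psi\rangle|\sqrt{W/z}\,(|n|+|h|)\Big].$$

The term in $|h|$ on the right is at most $C\epsilon|h|$. By (4),

$$\mathbb E\Big[\langle v,\psi\rangle^2\,\frac{W}{z}\,\frac{p^*}{p_+}\Big]\le\frac1z\,\mathbb E\big[\langle v,\psi\rangle^2W(1+U)^2\big]\le(1+C\epsilon)\frac kd.$$

The Cauchy–Schwarz inequality therefore gives

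$$p^*|h|^2\le(1+C\epsilon)\frac kd\,\mathbb E[p_+|n|^2].\tag{9}$$

**Step 5: the submartingale.** For vectors $\mathsf x,\mathsf n$, define

$$D(\mathsf x,\mathsf n)=2\langle\mathsf x,\mathsf n\rangle+\lambda|\mathsf x|^2,\qquad B_p(\mathsf x,\mathsf n)=D(\mathsf x,\mathsf n)+p|\mathsf n+\lambda\mathsf x|^2.$$

The function $B_p$ is nondecreasing in $p$, and it equals $(1+\lambda p)D+p|\mathsf n|^2$. With $p=p(\ell_t)$, we show that for all $\mathcal F_t$-measurable $\mathsf x,\mathsf n$,

$$\mathbb E\,B_{p_+}(\mathsf x+h,\mathsf n+n)\ge B_p(\mathsf x,\mathsf n).\tag{10}$$

Put $Y=\mathsf n+\lambda\mathsf x$ and $Y'=Y+\lambda h$. Using $\mathbb En=0$, Young's inequality and (8),

$$\begin{aligned}\mathbb E[p_+|Y'+n|^2]&=|Y'|^2\,\mathbb Ep_++2\mathbb E[(p_+-p^*)\langle Y',n\rangle]+\mathbb E[p_+|n|^2]\\&\ge(p^*-C_1\epsilon k\dot p)|Y'|^2+(1-\epsilon)\mathbb E[p_+|n|^2].\end{aligned}$$

Take $d_0$ large enough that $2C_1\epsilon\le1/4$. Set $\tilde\ell=\ell^*-2C_1\epsilon k$ and $\tilde p=p(\tilde\ell)$. By (5),

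$$\kappa:=\rho(\tilde\ell-\ell_t)\ge(1+C_0\epsilon)(1-2C_1\epsilon)k/d>0.$$

Since $p'\ge\dot p/2$ on $[\tilde\ell,\ell^*]$, we have $\tilde p\le p^*-C_1\epsilon k\dot p$. If $C_0$ and then $d_0$ are chosen large enough, (9) gives $(1-\epsilon)\mathbb E[p_+|n|^2]\ge\tilde p|h|^2/\kappa$. So the left side of (10) is at least

$$B_{\tilde p}(\mathsf x+h,\mathsf n)+\tilde p|h|^2/\kappa.$$

Write $m=1+\lambda p$ and $\tilde m=1+\lambda\tilde p$. By (7),

$$\kappa=\int_p^{\tilde p}\frac{q\,dq}{(1+\lambda q)^2}\le\frac{\tilde p(\tilde p-p)}{m\tilde m}.$$

The difference between the two sides of (10) is therefore at least

$$(\tilde p-p)|Y|^2+2\tilde m\langle h,Y\rangle+\Big(\lambda\tilde m+\frac{m\tilde m}{\tilde p-p}\Big)|h|^2=\frac{|(\tilde p-p)Y+\tilde mh|^2}{\tilde p-p}\ge0.$$

This proves (10). The argument uses only the bound (9) on $|h|$, so (10) also holds with $\mathsf x-h$ in place of $\mathsf x+h$.

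We now iterate (10) from $(\mathsf x_0,0)$, with $\mathsf x_0$ deterministic, and take full expectations. Since $p(\ell_{T+1})\le\bar w/(1-\lambda\bar w)$,

$$\frac{\bar w\|N\|^2+\mathbb ED(\mathsf x_0\pm X,N)}{1-\lambda\bar w}\ge(1+\lambda p(\ell_1))\,\lambda|\mathsf x_0|^2.$$

Taking $\mathsf x_0=0$ gives (2). If $\lambda\ge0$, taking $\mathsf x_0=\mp\mathbb EX$ gives its variance form. If $\lambda<0$, the variance form follows from (2) because $\operatorname{Var}X\le\|X\|^2$. ∎

### 7.3 Proof of proposition 4.3

For the isotropic policy with $b=V=0$, a reward $r_t=\langle\psi_t,v\rangle$ with $v$ measurable for $\mathcal F_t$ gives

$$h_t=v/d,\qquad\mathbb E_t|n_t|^2=(|S_{t-1}|^2+1+1/d)\,|v|^2/d.\tag{11}$$

**A first example.** Put $\xi$ in the initial state, and take $r_t=\xi\langle\psi_t,v\rangle/t$ for a fixed unit vector $v$. With $H=\sum_{t\le T}1/t$, (11) gives $X=\xi Hv/d$ and $\|N\|^2\le(H+2)/d$. This proves item 2.

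If $\tau_0\to0$, it also gives

$$\operatorname{Var}G/\operatorname{Var}X\le(1+\|N\|/\|X\|)^2\le(1+o(1))/\tau_0.$$

Since $\varphi(\mu)\sim1/\mu$ at infinity, item 3 holds in this case. By passing to subsequences, it remains to prove item 1, and item 3 when $\tau_0$ is bounded below.

**Reduction.** Fix $\zeta\in(0,1)$ and choose $(\lambda,\bar w)$ as follows:

- for item 1, $\lambda=0$ and $\bar w=\sqrt{2(1-\zeta)\tau_0}$;
- for item 3, $\lambda=1-\varphi^{-1}((1-\zeta)\tau_0)$ and $\bar w=1$.

In both cases $I(\lambda,\bar w)=(1-\zeta)\tau_0$ and $d\bar w^2\to\infty$. Moreover, $|\lambda|$ and $|\lambda|\bar w$ are bounded by a constant $\Lambda$. It suffices to construct, for large $d$ and $T$, an MDP with $\mathbb EX=0$, $N\ne0$ and

$$\bar w\|N\|^2+\mathbb ED(X,N)\le0,\tag{12}$$

and then to let $\zeta\to0$. Put

$$w_0=\frac{\zeta\bar w}{4(1+\Lambda)},\qquad\eta=\frac{(1+\Lambda+1/w_0)^2}{d}\to0,\qquad J(w)=\int_0^w\frac{v+w_0}{1-\lambda v}\,dv.$$

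We have $\bar w\int_0^{\bar w}\frac{dv}{1-\lambda v}\le2(1+\Lambda)I(\lambda,\bar w)$. For $\lambda\ge0$ this follows from Chebyshev's integral inequality, and for $\lambda<0$ from $1\le1-\lambda v\le1+\Lambda$. Hence

$$J(\bar w)\le(1+\zeta/2)I(\lambda,\bar w)\le(1-\zeta/2)\tau_0.\tag{13}$$

**The MDP.** Let $r_1=\xi$, drawn after $a_1$. Write $X_t,N_t$ for the partial sums up to time $t$, so that $X_1=0$ and $N_1=\xi\psi_1$. Put $Y_t=N_t+\lambda X_t$ and $z_t=|S_t|^2+1+1/d$. Define the numbers

$$\nu_t=\|N_t\|^2,\qquad u_t=\|Y_t\|^2,\qquad w_t=-\frac{\mathbb ED(X_t,N_t)}{\nu_t},\qquad\kappa_t=\frac{\mathbb E[|Y_t|^2/z_t]}{d\,u_t}\le\frac1d.$$

Thus $w_1=0$ and $u_t/\nu_t=1-\lambda w_t$. As long as $w_t<\bar w$, set

$$r_{t+1}=-c_t\langle\psi_{t+1},Y_t\rangle/z_t,\qquad c_t=1/(w_t+w_0).$$

Once $w_t\ge\bar w$, all later rewards are zero and (12) holds. Every reward has conditional mean zero, so $V=0$. Also $X$ is odd in $\xi$, so $\mathbb EX=0$.

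Suppose for a contradiction that $w_t<\bar w$ for all $t\le T$. We drop the index $t$, mark time $t+1$ by $+$, and write $h,n$ for $h_{t+1},n_{t+1}$.

**Growth of $w$.** By (11), $h=-cY/(dz)$, $\|n\|^2=c^2\kappa u$ and $\|h\|^2\le c^2\kappa u/d$. Therefore

$$\nu_+=\nu+c^2\kappa u,\qquad w_+\nu_+=w\nu+2c\kappa u-\lambda\|h\|^2,$$

$$u_+=u+(c^2-2\lambda c)\kappa u+\lambda^2\|h\|^2.$$

If $w\ge0$, then $cw\le1$ and $c\le1/w_0$, so

$$(w_+-w)\nu_+\ge(1-\eta)c\kappa u.$$

By induction, $w$ is nonnegative and increasing. The ratios $\nu_+/\nu$ and $u_+/u$ are $1+o(1)$, uniformly in $t$. Hence

$$J(w_+)-J(w)\ge\frac{w_+-w}{c}\min\Big(\frac\nu u,\frac{\nu_+}{u_+}\Big)\ge(1-o(1))\kappa.\tag{14}$$

**The sum of the $\kappa_t$.** Given $\mathcal F_{t+1}$, the variable $z_+$ has mean $z+1$ and variance at most $4z/d$, and $\|n\|_4\le Cc|Y|/\sqrt{dz}$. The conditional expectation of $z_+|Y_+|^2$ is

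$$(z+1)|Y|^2+2\lambda(z+1)\langle Y,h\rangle+2\mathbb E_{t+1}[(z_+-z-1)\langle Y,n\rangle]+\mathbb E_{t+1}[z_+|\lambda h+n|^2].$$

By Cauchy–Schwarz, each of the last three terms is at most $C\eta|Y|^2$.

Let $g=\mathbb E[z|Y|^2]/u$. Cauchy–Schwarz also gives $d\kappa\ge1/g$. Since $u_+\ge(1-2\eta d\kappa)u$,

$$g_+\le\frac{g+1+C\eta}{1-2\eta d\kappa}\le g\,e^{d'\kappa},\qquad d'=(1+C'\eta)d.$$

We start from $g_1=2+3/d\le5$. With $\Sigma_t=\sum_{i<t}\kappa_i$, this gives $g_t\le5e^{d'\Sigma_t}$, and then

$$e^{d'\Sigma_{t+1}}\ge e^{d'\Sigma_t}(1+1/g_t)\ge e^{d'\Sigma_t}+1/5.$$

So $\Sigma_T\ge\log(T/5)/d'=(1-o(1))\tau_0$. Summing (14) yields $J(\bar w)\ge(1-o(1))\tau_0$, which contradicts (13). ∎

### 7.4 Proof of proposition 4.4

Let $m_t=|S_t|^2+(T-t)/2$. Condition on $\mathcal F_t$ and use the notation of Step 1 in Appendix 7.2. Put

$$\bar m=\mathbb E_tm_t\ge m_{t-1}+\sigma^2/2,\qquad\omega=\frac{\bar m}{m_t}-1=\frac{z-Z}{\bar m}+\frac{(z-Z)^2}{\bar m\,m_t}.$$

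Both $|\omega|$ and $|z-Z|/\bar m$ are at most $zU/\bar m$, and $z\le\bar m$. So (4) gives $\|\omega\|_2\le C\epsilon\sigma/\sqrt{\bar m}$ and $\mathbb E_t\omega\le C\epsilon^2\sigma^2/\bar m$.

Take an $\mathcal F_t$-measurable scalar $u$ and vector $v$, and put $j=\langle v,\psi\rangle$. Then

$$\begin{aligned}\bar m\,\mathbb E_t\frac{(u+j)^2}{m_t}&=u^2(1+\mathbb E_t\omega)+2u\,\mathbb E_t[j\omega]+\mathbb E_t[j^2(1+\omega)]\\&\le u^2\Big(1+\frac{C\epsilon^2\sigma^2}{\bar m}\Big)+C\epsilon^2\sigma^2|v|^2.\end{aligned}$$

When $C\epsilon^2\le1/2$, this implies

$$\mathbb E_t\frac{(u+j)^2}{m_t}\le\frac{u^2+C\bar\sigma^2|v|^2/d}{m_{t-1}}.\tag{15}$$

Taking $u=1$ and $v=0$ shows that $1/m_t$ is a supermartingale. Hence

$$\mathbb E_t\sum_{i=t}^T\frac1{m_{i-1}}\le\frac{T-t+1}{m_{t-1}}\le2.\tag{16}$$

Now let $v_t=\mathbb E_tX$ and $u_t=\sum_{i\le t}\langle v_i,\psi_i\rangle$. We iterate (15), bound $|v_t|^2$ by its running maximum, sum by parts using (16), and apply Doob's inequality:

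$$\mathbb E\frac{u_T^2}{|S_T|^2}\le\frac{C\bar\sigma^2}d\,\mathbb E\sum_t\frac{|v_t|^2}{m_{t-1}}\le\frac{2C\bar\sigma^2}d\,\mathbb E\max_t|v_t|^2\le\frac{8C\bar\sigma^2}d\|X\|^2.$$

Here $G=(r_T-b)S_T$ and $h_t=\mathbb E_t[\psi_t(r_T-b)]$. So

$$\|X\|^2=\sum_t\mathbb E\langle h_t,v_t\rangle=\mathbb E[(r_T-b)u_T]\le\|G\|\,\big\|u_T/|S_T|\big\|.$$

It follows that $\|G\|^2\ge\mu\|X\|^2$ with $\mu=d/(8C\bar\sigma^2)$. Since $G$ and $X$ have the same mean, the inequality passes to variances when $\mu\ge1$. ∎

### 7.5 Proof of proposition 4.5

Constants may now depend on $M$ and $\zeta$.

**Item 1.** Let $N'=G-G_Q=\sum_t(S_{t-1}A_t+S_te_t)$. Its $2T$ terms are martingale differences along $\mathcal F_1\subset\mathcal G_1\subset\mathcal F_2\subset\cdots$. Put

$$\omega_t=\|S_{t-1}A_t\|^2+\|S_te_t\|^2,\qquad\nu=\|N'\|^2=\sum_t\omega_t.$$

By (M), $\|\langle\psi_t,S_{t-1}\rangle\|\le C\epsilon\sqrt{t-1}$. We have

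$$|S_t|^2\ge t-\sum_{u\le t}(1-|\psi_u|^2)_++2\sum_{u\le t}\langle\psi_u,S_{u-1}\rangle.$$

Both sums have $L^2$ norm at most $C\epsilon t$, the second because it is a martingale. The fourth moment condition then gives

$$\omega_t\ge(1-C\epsilon)\big((t-1)\|A_t\|^2+t\|e_t\|^2\big).\tag{17}$$

Let $P_t=\mathbb E[N'\mid\mathcal G_t]$. Then $P_1=0$ and $P_t=P_{t-1}+S_{t-1}(e_{t-1}+A_t)$. Since $\mathbb E_t\psi_t=0$,

$$\mathbb E\langle G_Q,N'\rangle=\sum_{t\ge2}\mathbb E[A_t\langle\psi_t,P_{t-1}\rangle]+\sum_{t\ge2}\mathbb E[A_t(e_{t-1}+A_t+\beta_t)\langle\psi_t,S_{t-1}\rangle].$$

By (M), (17) and Cauchy–Schwarz, the first sum is bounded in absolute value by

$$(1+C\epsilon)\sum_{t\ge2}\Big(\frac{\omega_t\sum_{u<t}\omega_u}{d(t-1)}\Big)^{1/2}\le(1+C\epsilon)\sqrt{\frac{1+\log T}{2d}}\;\nu.$$

The last step uses $\sum_{u<t}\omega_u\omega_t\le\nu^2/2$, summed over all pairs, as in Opial's inequality. By Hölder's inequality and (17), the second sum is at most $C\epsilon(\nu+\bar\beta\sqrt\nu)$ in absolute value, where $\bar\beta^2=\sum_{t\ge2}\|\beta_t\|^2$. For $d\ge\max(d_1,(2+\zeta)\log T)$, we obtain

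$$\operatorname{Var}G-\operatorname{Var}G_Q=\nu+2\mathbb E\langle G_Q,N'\rangle\ge c\nu-C\epsilon\bar\beta\sqrt\nu.\tag{18}$$

If $b=V$, then $\bar\beta=0$, and the displayed claim follows from (17).

For a general baseline, we first note that

$$\Big\|\sum_{t\ge2}\psi_tA_t\Big\|\le C\Big(1+\sqrt{(1+\log T)/d}\Big)\sqrt\nu.\tag{19}$$

Indeed, $\mathbb E[\psi_tA_t\mid\mathcal G_{t-1}]$ has norm at most $\epsilon\|A_t\|$, and these norms are summed using (17) and Cauchy–Schwarz. The centred terms are orthogonal, with second moments at most $C\omega_t$.

The vectors $\psi_t\beta_t$ for $t\ge2$ are centred, mutually orthogonal, and uncorrelated with $\psi_1(A_1+\beta_1)$. By (M), $\|\psi_t\beta_t\|^2\ge(1-C\epsilon)\|\beta_t\|^2$. So (19) gives $\bar\beta\le C(\sqrt{\operatorname{Var}G_Q}+\sqrt\nu)$. For large $d_1$, the right side of (18) is then at least

$$\frac c2\nu-C\epsilon\sqrt{\nu\operatorname{Var}G_Q}\ge-\frac{C'}d\operatorname{Var}G_Q.$$

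This proves item 1.

**Item 2.** We may assume that $T=\lceil e^{d/(2-\zeta)}\rceil$, by setting later rewards to zero. The state $s_t$ carries a feature $f_t\in\mathbb R^{d+1}$, drawn uniformly from the unit sphere of $S_{t-1}^\perp$. For $t=1$ we use any fixed hyperplane. The actions are $\pm1$, and $\pi_\theta(a\mid s_t)\propto e^{a\langle\theta,f_t\rangle}$, taken at $\theta=0$. Then $\psi_t=a_tf_t$ and $|S_t|^2=t$, and the score conditions in (M) hold.

Let $r_1=\xi$, drawn after $a_1$. Write $N'_t$ and $\Gamma_t$ for the partial sums of $N'$ and $G_Q$. Put

$$\nu_t=\|N'_t\|^2\ge1,\qquad w_t=-\frac{2\mathbb E\langle\Gamma_t,N'_t\rangle}{\nu_t},\qquad j_t=\langle\psi_{t+1},N'_t\rangle,\qquad\kappa_t=\frac{\mathbb Ej_t^2}{t\nu_t}\le\frac1d.$$

Fix $w_0>0$ such that $\sqrt{2/(2-\zeta)}-w_0>1$. Define

$$r_{t+1}=-c_tj_t/t,\qquad c_t=1/(w_t+w_0).$$

Then $V=0$, $w_1=0$ and $N'_{t+1}=N'_t+S_tr_{t+1}$. Since $\psi_{t+1}\perp S_t$,

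$$\nu_{t+1}=\nu_t(1+c_t^2\kappa_t),\qquad w_{t+1}\nu_{t+1}=(w_t+2c_t\kappa_t)\nu_t.$$

Hence $w_{t+1}-w_t\ge c_t\kappa_t/(1+c_t^2\kappa_t)$. As $d\to\infty$, this gives, uniformly in $t$,

$$(w_{t+1}+w_0)^2\ge(w_t+w_0)^2+(2-o(1))\kappa_t.$$

The process $\langle N'_t,S_t\rangle$ starts at $\xi$ and has martingale increments $(1-c_t)j_t$. Its second moment is therefore at most $1+Ct\nu_t/d$, and

$$\mathbb Ej_t^2=\frac1d\Big(\nu_t-\frac{\mathbb E\langle N'_t,S_t\rangle^2}t\Big)\ge\frac{\nu_t}d\Big(1-\frac1t-\frac Cd\Big).\tag{20}$$

So $\sum_{t<T}\kappa_t\ge(1-o(1))/(2-\zeta)$, and $w_T\ge1+c$ for large $d$.

It remains to check the fourth moments. Given $(N'_t,S_t)$, the variable $j_t$ is symmetric. Its second and fourth moments are at most $|N'_t|^2/d$ and $3|N'_t|^4/d^2$. Thus

$$\mathbb E|N'_{t+1}|^4\le\Big(1+\frac C{dt}\Big)\mathbb E|N'_t|^4.$$

Since $\log T/d$ is bounded, $\mathbb E|N'_t|^4\le C$, and so $\mathbb Ej_t^4\le C/d^2$. Now $j_1=0$, and (20) gives $\mathbb Ej_t^2\ge1/(3d)$ for $t\ge2$. Also $A_1=0$, $e_1=\xi$, and $e_t=0$ for $t\ge2$. So (M) holds with $M$ depending only on $\zeta$.

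Finally, $\operatorname{Var}G_Q-\operatorname{Var}G=(w_T-1)\nu_T\ge c\nu_T$, while $\operatorname{Var}G\le C\nu_T$ by (19). ∎

### 7.6 Proof of proposition 5.1

We have $G=X+N$ and $\hat G=X+(N-\hat N)$. Martingale differences are orthogonal, so $\|N-\hat N\|=\mathcal E\|N\|$. By Proposition 4.2, $\sqrt{\operatorname{Var}X}\le\sqrt\tau\|N\|$. The two-sided bound follows from the triangle inequality.

For exact critics, $N-\hat N=\sum_tS_te_t$ is orthogonal to $\hat N$. Therefore

$$\operatorname{Var}G-\operatorname{Var}\hat G=\|\hat N\|^2+2\mathbb E\langle X,\hat N\rangle.$$

The pair $(X,\hat N)$ is the decomposition (1) for the rewards $A_t$ and the baseline $-\beta_t$. By item 1 of Proposition 4.2, the right side is at least $(1-\sqrt{2\tau})\|\hat N\|^2$.

For optimality, let $\tau_0$ tend to any limit in $(1/2,1)$. Take the MDP built for item 3 in Appendix 7.3, but reveal $\xi$ in the initial state and keep $b=0$. This changes neither $X$ nor $N$. Now $e_t=0$ for all $t$, so $\hat G=X$. For large $d$ we have $\varphi(\operatorname{Var}G/\operatorname{Var}\hat G)>1/2$, that is, $\operatorname{Var}\hat G>\operatorname{Var}G$. ∎
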